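# Thompson Sampling on Function Networks: Faster Nominal Rates and the Price of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Many simulation-based design problems consist of a network of expensive submodels. Kudva and Paulson proposed BONSAI, a Thompson sampling method for max-min optimization over such networks. For the nominal problem on a finite design set, and under two conditions on the posterior, they bounded its Bayesian regret by order $\sqrt{T\gamma_T}$, where $\gamma_T$ is an information gain. We lower this to $\tilde O(\sqrt T+\gamma_T)$ for smooth networks with Matérn ($\nu>2$) or squared exponential nodes. The bound holds on every compact design set and needs neither condition. For the max-min problem, which they left open, we prove the bound $\tilde O(\sqrt{T\gamma_T})$. We show that no algorithm improves on it, beyond logarithms, on a fixed three-node network drawn from its own Matérn prior. A second construction shows that the power of $\gamma_T$ in the nominal bound cannot be lowered uniformly over networks. Both upper bounds extend to contractive networks with unknown nodes on feedback loops.

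## 1. Introduction

An engineering simulator is usually assembled from modules whose outputs can be recorded separately. Bayesian optimization (BO) over function networks [2] exploits this by giving each unknown module its own Gaussian process (GP) model. The BONSAI algorithm of Kudva and Paulson [1] extends the approach to worst-case design and recycle loops. It uses Thompson sampling (TS), with one posterior draw to choose a design and a second to choose an adverse scenario.

The main theorem of [1] concerns the nominal problem on a finite set $\mathcal X$. It bounds the Bayesian cumulative regret by $O(\sqrt{T\gamma_T^{\rm sum}\log|\mathcal X|})$, which is the classical single-GP rate [3, 4]. It assumes that all posterior means share deterministic Lipschitz constants, and that the standardized posterior of the objective is uniformly sub-Gaussian. These are conditions (A4) and (A5) of [1]. Other guarantees for networks treat fixed functions in a reproducing kernel Hilbert space (RKHS) [5, 6]. For composed GPs in the Bayesian setting, the closest recent result is the $\tilde O(\sqrt{T\gamma_T})$ bound of Flynn et al. [7] for reinforcement learning.

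Faster rates are known for a single GP. Scarlett [8] obtained nearly matching bounds of order $\sqrt T$ in one dimension. Iwazaki [9] proved $\tilde O(\sqrt T)$ regret for GP-UCB in higher dimensions, and Takeno and Iwazaki [10] extended this to TS and to all $\nu>2$. These upper bounds hold on events of high probability and use a unique maximizer with quadratic growth. Networks need not have one: the maximizers of $f_2(f_1(x))$ can fill a level set of $f_1$.

For max-min optimization of a single function, guarantees in terms of information gain appear in [11, 12, 13], and posterior sampling is analyzed for a distributionally robust objective in [14]. The lower bounds of [11, 15] take a worst case over an RKHS ball, so they do not apply to functions drawn from the prior.

Our contributions, compared with earlier work in Table 1, are as follows.

1. We bound the expected nominal regret by $\tilde O(\sqrt T+\gamma_T)$, where only nodes that feed other nodes contribute to $\gamma_T$.
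2. We bound the robust regret of BONSAI by $\tilde O(\sqrt{T\gamma_T})$ on compact design and uncertainty sets.
3. We prove Bayesian lower bounds for all algorithms. They show that robustness has a polynomial cost on function networks.

**Table 1.** Regret under GP priors, omitting logarithms.

| Result | Model | Max-min? | Cycles? | Regret |
|---|---|---|---|---|
| Kudva and Paulson [1] | Network, finite $\mathcal X$ | No | Yes | $\sqrt{T\gamma_T}$ |
| Flynn et al. [7] | GP dynamics | No | No | $\sqrt{T\gamma_T}$ |
| Takeno and Iwazaki [10] | Single GP | No | n/a | $\sqrt T$, in probability |
| Inatsu [12] | Single GP | Yes | n/a | $\sqrt{T\gamma_T}$ |
| **Theorem 1** | Network | No | Yes | $\sqrt T+\gamma_T$ |
| **Theorems 2 and 3** | Network | Yes | Yes | $\sqrt{T\gamma_T}$, tight |

Section 2 states the problem, Section 3 presents the algorithm and results, and Section 4 concludes. Appendices A and B contain the formal statements and proofs.

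## 2. Problem Description

A network has $K$ nodes with outputs $H=(h_1,\dots,h_K)$. Node $k$ computes $h_k=f_k(z_k)$. Its input $z_k\in\mathbb R^{d_k}$ consists of specified coordinates of the design $x\in\mathcal X$, the uncertainty $w\in\mathcal W$, and $H$. Stacking these equations gives
$$H=F(x,w,H).$$
We call a solution a *steady state*. Under our assumptions it is unique in a given state set $\mathcal H$, and we denote it by $H_f(x,w)$. For a known vector $c$, define
$$g_f(x,w)=c^\top H_f(x,w),\qquad G_f(x)=\min_{w\in\mathcal W}g_f(x,w),\qquad V_f=\max_{x\in\mathcal X}G_f(x).$$
The problem is *nominal* if $\mathcal W$ is a single point, and we then omit $w$.

Let $\mathcal B$ be the set of unknown (black-box) nodes. The other nodes are known (white-box). Let $\mathcal I$ be the set of *internal* nodes, meaning those whose output is an input of some node.

For designs $x_1,\dots,x_T$, the Bayesian cumulative regret is
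$$\mathrm{BCR}_T=\sum_{t=1}^T\mathbb E\,r_t,\qquad r_t=V_f-G_f(x_t)\ge0 .$$

## 3. Regret of the BONSAI Algorithm

### 3.1 Probabilistic surrogate model

Let $\Pi$ be the law under which the black-box nodes are independent, centered, stationary GPs. For an acyclic graph, $\Pi$ is the prior.

A stationary GP on a loop has arbitrarily steep realizations, so stability has to be built into the prior. For a cyclic graph we therefore use $\Pi(\cdot\mid\mathcal S)$, where $\mathcal S$ is the event that the network is contractive. Posterior draws are then ordinary GP draws, rejected until they lie in $\mathcal S$.

In both cases, $\mu_{t,k}$ and $\sigma_{t,k}$ denote the ordinary GP posterior mean and standard deviation of node $k$ given the history $\mathcal D_t$.

### 3.2 Overview of the algorithm

We omit the initial design. At iteration $t$, BONSAI draws independent posterior samples $f'_t,f''_t$ and chooses
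$$x_t\in\arg\max_{x\in\mathcal X}G_{f'_t}(x),\qquad w_t\in\arg\min_{w\in\mathcal W}g_{f''_t}(x_t,w).$$
Each black-box node is then observed, with independent $\mathcal N(0,\sigma^2)$ noise, at the input $z_{t,k}$ determined by $(x_t,w_t,H_t)$. We consider three choices of $H_t$.

- **(Q1)** $H_t=H_{f'_t}(x_t,w_t)$. The nominal algorithm then needs only one sample.
- **(Q2)** $H_t=H_{f''_t}(x_t,w_t)$, as in Algorithm 1 of [1].
- **(Q3)** $H_t=H_f(x_t,w_t)$, the forward evaluation of an acyclic network used in the regret analysis of [1]. That analysis treats the true node inputs as known. We accordingly take nodes with a black-box descendant to be observed exactly, and use the resulting posterior.

Let $\mathbf K_{T,k}$ be the prior covariance matrix at $z_{1,k},\dots,z_{T,k}$. As in [7], we use the expected information gain:
$$\gamma_{T,k}=\tfrac12\mathbb E\log\det(I+\sigma^{-2}\mathbf K_{T,k}),\qquad \gamma_T^{\rm sum}=\sum_{k\in\mathcal B}\gamma_{T,k},\qquad \gamma_T^{\rm int}=\sum_{k\in\mathcal B\cap\mathcal I}\gamma_{T,k}.$$
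This never exceeds the maximum information gain over the possible inputs. For a Matérn node, $\gamma_{T,k}=\tilde O(T^{d_k/(2\nu_k+d_k)})$.

### 3.3 Regret and convergence analysis

**Theorem (Informal).** *Consider an acyclic or contractive network with smooth white-box nodes and Matérn ($\nu>2$) or squared exponential black-box nodes. Uniformly over compact subsets $\mathcal X,\mathcal W$ of fixed boxes,*
$$\mathrm{BCR}_T=\tilde O\big(\sqrt T+\gamma_T^{\rm int}\big)\ \ \text{(nominal)},\qquad \mathrm{BCR}_T=\tilde O\big(\sqrt{T\gamma_T^{\rm sum}}\big)\ \ \text{(robust)}.$$
*On cyclic graphs the nominal bound uses (Q1). Conversely, consider Matérn-$\nu$ nodes with $d$ inputs, and put $\theta=d/(2\nu+d)$. One fixed robust problem forces regret $\tilde\Omega(T^{(1+\theta)/2})$ on every algorithm. For each $m\ge3$, one fixed nominal problem with $m$ black-box nodes forces regret $\tilde\Omega(T^{\theta(1-2/m)})$.*

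The nominal exponent thus falls from $(1+\theta)/2$ to $\max\{1/2,\theta\}$, which is strictly smaller for every $d$ and $\nu$. For example, take the default Matérn-5/2 kernel of [1] and five inputs per node. The nominal bound improves from $\tilde O(T^{3/4})$ to $\tilde O(T^{1/2})$ at every fixed depth, while the exponent $3/4$ is optimal for robust problems.

The reason for the improvement is that errors at a node affect the objective through that node's sensitivity, up to a quadratic remainder. The remainders sum to $\gamma_T^{\rm int}$. The linear terms matter only where a small change to the node would create a new optimum, and few such places exist. A max-min objective can instead combine several values of one node into a finite difference, which exposes the roughness of the prior everywhere at once.

**Remark 1.** The design maximizing $\mathbb E[G_f(x)\mid\mathcal D_T]$ is at least as good in expectation as each $x_t$. Its expected regret is therefore at most $\mathrm{BCR}_T/T$, as in Lemma 1 of [1].

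**Remark 2.** Our comparison with [1] concerns polynomial rates. Our bounds carry additional powers of $\log T$, and these powers and the constants depend on the network.

## 4. Conclusion

For smooth function networks, the worst-case Bayesian regret of robust design has order $\sqrt{T\gamma_T}$ up to logarithms, and BONSAI attains it. Nominal design admits the smaller bound $\sqrt T+\gamma_T$. Our hard instances use specially constructed compact design sets, and it would be useful to know whether boxes can be as hard. Rougher kernels and networks with several steady states are also not covered.

## Appendix A. Regret Upper Bounds

### A.1 Assumptions

**(B1) Compact domains.** The set $\mathcal X\times\mathcal W$ is nonempty, compact, and contained in a fixed box $Q$. Ties are broken by any measurable rule.

**(B2) Independent GPs.** Under $\Pi$, the black-box nodes are independent centered GPs on $\mathbb R^{d_k}$. Each kernel is squared exponential, or Matérn with smoothness $\nu_k>2$. The noise variance $\sigma^2$ is positive.

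**(B3) Known nodes.** Each white-box function is $C^2$. It and its first two derivatives grow at most polynomially.

**(B4) Graph.** One of the following holds.

- *Acyclic case.* The graph is acyclic, $\mathcal H=\mathbb R^K$, and $\mathcal S$ is the whole sample space.
- *Contractive case.* The graph is arbitrary and $\mathcal H$ is a compact box. Fix $q<1$, $a>0$, and an induced matrix norm. The event $\mathcal S$ is that $\|\partial_HF\|\le q$ and $F+[-a,a]^K\subset\mathcal H$ throughout $Q\times\mathcal H$. We require $\Pi(\mathcal S)>0$.

The last requirement holds, for example, if all nodes are black-box, $0$ is interior to $\mathcal H$, and $a$ is small. This is because a centered Gaussian measure gives positive mass to every $C^1$ ball about zero.

### A.2 Notation and standard facts

We take $T$ sufficiently large. We write $A\lesssim B$ if $A\le C(\log T)^CB$, where $C$ does not depend on $T$, $t$, $\mathcal X$, $\mathcal W$, or the tie-breaking rule. An event is *negligible* if its probability is $O(T^{-b})$ for every $b$. In this appendix $|\cdot|$ is the maximum norm, $|e|_{\mathcal I}=\max_{k\in\mathcal I}|e_k|$, and an empty maximum is zero.

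We use three standard facts.

**(F1)** A Matérn-$\nu$ kernel on $\mathbb R^d$ has spectral density $S(\omega)\asymp(1+\|\omega\|)^{-2\nu-d}$. Its RKHS is the Sobolev space of order $\nu+d/2$, with equivalent norm.

**(F2)** A polynomial $p$ of degree at most $K$ in jointly Gaussian variables satisfies $\mathbb P(|p|>u\,\mathbb E|p|)\le C_K\exp(-c_Ku^{2/K})$ [17, Chapters 5–6].

**(F3)** If $\psi$ has RKHS norm at most $\beta\in(0,1)$, then for every event $E$,
$$\Pi(f+\psi\in E)\le \mathrm e\,\Pi(E)+\bar\Phi(1/\beta-\beta),$$
where $\bar\Phi$ is the standard normal tail. Indeed, the Cameron–Martin density is $\exp(Z-\|\psi\|^2/2)$, with $Z\sim\mathcal N(\|\psi\|^2,\|\psi\|^2)$ under the shifted law. Split $E$ according to whether $Z\le1$.

Call $f$ *regular* if every black-box node and its partial derivatives up to order two are bounded by $\log T$ on $[-T,T]^{d_k}$. Under (B2) the sample paths are $C^2$, and their $C^2$ norm on a unit cube has a Gaussian tail by the Borell–TIS inequality [16, Chapters 1–2]. By stationarity and a union bound, irregularity is negligible. This way of controlling unbounded states is also used in [7].

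The same tail bound shows that $\sup_z(|f_k(z)|+|\nabla f_k(z)|)/(1+|z|)$ has all moments. In the acyclic case, the objectives, sensitivities and polynomials $p_x$ below are bounded by fixed polynomials in such variables. In the contractive case, the objectives and sensitivities are bounded. By Cauchy–Schwarz, negligible events therefore contribute $O(1/T)$ to their expectations.

Define
$$s_{t,k}=\sigma_{t-1,k}(z_{t,k})+1/T,\qquad s_t=\max_{k\in\mathcal B\cap\mathcal I}\sigma_{t-1,k}(z_{t,k})+1/T .$$
For noisy observations, $\log\det(I+\sigma^{-2}\mathbf K_{T,k})=\sum_t\log(1+\sigma^{-2}\sigma^2_{t-1,k}(z_{t,k}))$ [3, Lemma 5.3]. Exact observations only lower the variances. Since the variances are bounded,
$$\sum_t\mathbb E s_{t,k}^2\lesssim\gamma_{T,k},\qquad \sum_t\mathbb Es_t^2\lesssim1+\gamma_T^{\rm int}.\tag{1}$$

### A.3 Network sensitivity

The sensitivity vector $\lambda^f(x,w)$ is defined by
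$$\lambda^f(x,w)^\top=c^\top\big(I-\partial_HF(x,w,H_f(x,w))\big)^{-1}.$$

**Lemma 1 (Perturbed steady states).** *There are deterministic $R,L\lesssim1$, with $L\ge\log T$ and all coordinates of $Q$ bounded by $R$, such that the following hold. Let $f\in\mathcal S$ be regular, let $(x,w)\in Q$, and put $\mathcal H_R=\mathcal H\cap[-R,R]^K$.*

*(a) We have $|\lambda^f|\le L$. If $|e|\le1/L$, then $H=F(x,w,H)+e$ has a solution in $\mathcal H_R$.*

*(b) If $H\in\mathcal H_R$ has residual $e=H-F(x,w,H)$, then $\Delta=H-H_f(x,w)$ satisfies*
$$|\Delta|\le L|e|,\qquad|\Delta|_{\mathcal I}\le L|e|_{\mathcal I},\qquad|c^\top\Delta-(\lambda^f)^\top e|\le L|e|_{\mathcal I}^2 .$$

*(c) The last inequality also holds with $c^\top(I-\partial_HF(x,w,H))^{-1}$ in place of $(\lambda^f)^\top$.*

*Proof.* In the acyclic case, solve the equations in topological order with $|e|\le1$. By induction, regularity and (B3), all outputs are bounded by some $R\lesssim1$. In particular, all inputs stay in $[-T,T]^{d_k}$. In the contractive case, Banach's theorem gives a solution whenever $|e|\le a$.

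The first two derivatives of $F$ are $\lesssim1$ on $Q\times\mathcal H_R$. Any average $J$ of the matrices $\partial_HF$ over this set satisfies $\|(I-J)^{-1}\|\lesssim1$. This is because $J$ is either strictly triangular or has norm at most $q$. This proves (a).

Let $\bar J$ be the average of $\partial_HF$ along the segment from $H_f$ to $H$. Then $\Delta=(I-\bar J)^{-1}e$. The columns of $\bar J$ outside $\mathcal I$ vanish, so $(I-\bar J)^{-1}$ fixes every vector supported outside $\mathcal I$. This gives the first two inequalities of (b).

If $J$ is the Jacobian at either endpoint of the segment, then $(I-J)\Delta=e+(\bar J-J)\Delta$. Since $F$ depends on $H$ only through its internal coordinates, $|(\bar J-J)\Delta|\lesssim|\Delta|_{\mathcal I}^2$. The remaining claims follow. ∎

Applying (b) to $H=H_f(x',w')$ shows that $H_f$ has Lipschitz constant $\lesssim1$ on $Q$.

### A.4 Supporting lemmas

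We first compare the true network with the sampled ones.

**Lemma 2 (Confidence event).** *There is an event $\mathcal G$ with negligible complement on which the following hold for all $t\le T$. The networks $f,f'_t,f''_t$ are regular. At every $k\in\mathcal B$ and $z\in[-R,R]^{d_k}$, the values of any two of them differ by $\lesssim\sigma_{t-1,k}(z)+1/T$.*

*Proof.* First run the same algorithm against $f\sim\Pi$. Given $\mathcal D_{t-1}$, each $f_k(z)$ is Gaussian. Hence, outside a negligible event,
$$|f_k(z)-\mu_{t-1,k}(z)|\le\sigma_{t-1,k}(z)\log T$$
for all $t$, $k$, and all $z$ in a grid of mesh $1/T$ in $[-R,R]^{d_k}$. Conditioning on $\mathcal S$ multiplies probabilities by at most $1/\Pi(\mathcal S)$. Under the actual prior, $f,f'_t,f''_t$ each have the same joint law with $\mathcal D_{t-1}$. So this bound and regularity also hold for the samples.

To pass from the grid to all $z$, use regularity and
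$$|\sigma_{t-1,k}(z)-\sigma_{t-1,k}(z')|\le\operatorname{Var}_\Pi(f_k(z)-f_k(z'))^{1/2}\le C|z-z'|.\tag{2}$$
Here the first inequality follows from the triangle inequality in $L^2$ and the fact that Gaussian conditioning lowers variances. ∎

The state $H_t$ is a steady state of one of the three networks. On $\mathcal G$, its residual $e$ in any of them therefore satisfies
$$|e_k|\lesssim s_{t,k}\quad(k\in\mathcal B),\qquad e_k=0\quad(k\notin\mathcal B).\tag{3}$$

On $\mathcal G$ the queries also lie in $\lesssim1$ unit cubes, and the log-determinant is subadditive over a partition of the queries. The maximum information gain on a unit cube is polylogarithmic for the squared exponential kernel [3] and $\tilde O(T^{d_k/(2\nu_k+d_k)})$ for the Matérn kernel [9]. The same bounds thus hold for $\gamma_{T,k}$.

The next lemma adapts the argument of [4] to two samples.

**Lemma 3 (Posterior sampling).** *We have*
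$$\mathbb Er_t\le\mathbb E\big[g_{f'_t}(x_t,w_t)-g_{f''_t}(x_t,w_t)\big].$$
*In the nominal case, also $\mathbb Er_t=\mathbb E[g_{f'_t}(x_t)-g_f(x_t)]$.*

*Proof.* Given $\mathcal D_{t-1}$, the three networks are i.i.d. and $x_t$ is determined by $f'_t$. Thus $\mathbb EV_f=\mathbb EG_{f'_t}(x_t)$ and $\mathbb EG_f(x_t)=\mathbb EG_{f''_t}(x_t)$. Finally, $G_{f'_t}(x_t)\le g_{f'_t}(x_t,w_t)$ and $G_{f''_t}(x_t)=g_{f''_t}(x_t,w_t)$. ∎

For the nominal problem, we weight the error at each node by its true sensitivity.

**Lemma 4 (One-step bound).** *Consider the nominal problem, and use (Q1) if the graph is cyclic. Put $\lambda_t=\lambda^f(x_t)$ and*
$$B_t=\mathbf 1_{\mathcal G}\Big(s_t^2+\sum_{k\in\mathcal B}|\lambda_{t,k}|s_{t,k}\Big).$$
*Then $\mathbb Er_t\lesssim\mathbb EB_t+1/T$.*

*Proof.* Write $f'=f'_t$ and $f''=f''_t$. By Lemma 1(b) and (3),
$$|c^\top H_t-g_f(x_t)|\lesssim B_t\quad\text{on }\mathcal G.\tag{4}$$
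Under (Q1), the claim now follows from Lemma 3. It remains to treat (Q2) and (Q3) in the acyclic case, where the posterior is Gaussian.

*Step 1.* We show that
$$\mathbb E|g_{f''}(x_t)-g_f(x_t)|\lesssim\mathbb EB_t+1/T.\tag{5}$$
Under (Q2) this follows from (4). Under (Q3) we use the rotation argument of Maurey and Pisier [18]. Condition on $\mathcal D_{t-1}$ and $f'$, let $\mu$ be the posterior mean, and set
$$f^\alpha=\mu+(f-\mu)\cos\alpha+(f''-\mu)\sin\alpha .$$
For each $\alpha$, the network $f^\alpha$ has the posterior law. Its derivative $\dot f^\alpha$ is independent of it and has the law of $f-\mu$. By the chain rule,
$$\frac{d}{d\alpha}g_{f^\alpha}(x_t)=\sum_{k\in\mathcal B}\lambda_k^{f^\alpha}(x_t)\,\dot f_k^\alpha(z_k^\alpha),$$
where $z_k^\alpha$ is the input of node $k$ at the steady state of $f^\alpha$. Integrating over $[0,\pi/2]$ bounds the left side of (5) by $\frac\pi2\mathbb E\sum_k|\lambda_{t,k}|\sigma_{t-1,k}(z_{t,k})$. This proves (5).

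*Step 2.* We replace $f$ by $f'$ in (5), which needs care because $x_t$ depends on $f'$. For $x\in\mathcal X$, let $H''=H_{f''}(x)$. For a network $\tilde f$ with map $\tilde F$, define
$$p_x(\tilde f)=c^\top\big(I-\partial_H\tilde F(x,H'')\big)^{-1}\big(\tilde F(x,H'')-H''\big).$$
The inverse is a Neumann sum with $K$ terms. Given $\mathcal D_{t-1}$ and $f''$, the variables $p_x(f)$ and $p_x(f')$ are therefore identically distributed Gaussian polynomials of degree at most $K$. Let $m(x)$ be their conditional mean absolute value.

By (F2), outside a negligible event, $|p_x(f')|\le(\log T)^Km(x)$ for all $x$ in a $1/T$-net of $\mathcal X$ of polynomial size. Let $\bar x$ be the net point nearest $x_t$. Since $f$ is conditionally independent of $(f',f'')$, we have $\mathbb Em(\bar x)=\mathbb E|p_{\bar x}(f)|$. Hence
$$\mathbb E|p_{\bar x}(f')|\lesssim\mathbb E|p_{\bar x}(f)|+1/T.\tag{6}$$

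On $\mathcal G$, the node inputs at $(\bar x,H_{f''}(\bar x))$ are within $\lesssim s_t$ of the queries $z_{t,k}$, by Lemma 1(b) and (3). By (2) and Lemma 2, the residual of this state in $f$ or $f'$ has $|e|_{\mathcal I}\lesssim s_t$. Lemma 1(c) and Lipschitz continuity in $x$ then give
$$|g_{\tilde f}(x_t)-g_{f''}(x_t)-p_{\bar x}(\tilde f)|\lesssim s_t^2+1/T\qquad\text{on }\mathcal G,\ \ \tilde f\in\{f,f'\}.$$
Combining this with (5) and (6) yields $\mathbb E|g_{f'}(x_t)-g_{f''}(x_t)|\lesssim\mathbb EB_t+1/T$. Lemma 3 completes the proof. ∎

In the nominal problem, call $x\in\mathcal X$ *$\varepsilon$-promising for node $k$* if
$$V_f-g_f(x)\le\varepsilon|\lambda_k^f(x)|\qquad\text{and}\qquad|\lambda_k^f(x)|>6L\varepsilon\,\mathbf 1\{k\in\mathcal I\}.$$
Let $z_k^f(x)$ be the input of node $k$ at the true steady state. The following lemma is the main step. Its counting idea is that of the isolation lemma [19].

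**Lemma 5 (Few promising inputs).** *Let $k$ be a Matérn node and let $\varepsilon\ge1/T$. For regular $f$, the inputs $z_k^f(x)$ of all $\varepsilon$-promising designs can be covered by $N$ cubes of side $\varepsilon^{1/\nu_k}$, where $\mathbb E[N\mathbf 1\{f\text{ regular}\}]\lesssim1$ uniformly in $\varepsilon$.*

*Proof.* Write $\nu=\nu_k$ and $d=d_k$. If $\varepsilon>(4L)^{-2}$, cover all of $[-R,R]^d$.

Otherwise, cover this box by closed grid cubes $Q_i$ of side $\rho=(C_0\varepsilon\log T)^{1/\nu}$, with $C_0$ a large constant. Then $4L\varepsilon\le\sqrt\varepsilon\le\rho\le1$. Let $\varphi_i$ be a translated and rescaled copy of a fixed smooth function, equal to one on the concentric cube $3Q_i$ and zero outside $5Q_i$. By (F1), its RKHS norm is at most $C\rho^{-\nu}$. For $C_0$ large, $4\varepsilon\varphi_i$ therefore has norm at most $1/\log T$.

For an arbitrary network, whether or not it lies in $\mathcal S$, consider all steady states $(x,H)\in\mathcal X\times\mathcal H$. Let $E_i$ be the event that the supremum of $c^\top H$ over those with $z_k\in5Q_i$ strictly exceeds the supremum over those with $z_k\notin5Q_i$. Here $\sup\emptyset=-\infty$. If $5Q_i$ and $5Q_{i'}$ are disjoint, so are $E_i$ and $E_{i'}$. Grouping the grid indices modulo six gives
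$$\sum_i\Pi(E_i)\le6^d .$$

Now let $f\in\mathcal S$ be regular, and let $x$ be promising with $z_k^f(x)\in Q_i$. Let $e$ have the single nonzero entry $e_k=4\varepsilon\operatorname{sign}\lambda_k^f(x)$. By Lemma 1, the equation $H=F(x,H)+e$ has a solution within $4L\varepsilon\le\rho$ of $H_f(x)$. Its $k$-th input lies in $3Q_i$, so it is a steady state of the network obtained by adding $e_k\varphi_i$ to $f_k$. Moreover,
$$c^\top H\ge g_f(x)+4\varepsilon|\lambda_k^f(x)|-16L\varepsilon^2\mathbf 1\{k\in\mathcal I\}>V_f .$$
Any steady state of the modified network with $z_k\notin5Q_i$ is also a steady state of $f$, so its value is at most $V_f$. The modified network therefore lies in $E_i$.

Apply (F3) to both signs of the shift. The probability that $f$ is regular and $Q_i$ contains a promising input is at most
$$\frac{2}{\Pi(\mathcal S)}\big(\mathrm e\,\Pi(E_i)+\bar\Phi(\log T-1)\big).$$
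There are polynomially many cubes, so these probabilities sum to $O(1)$. Each $Q_i$ is covered by $\lesssim1$ cubes of side $\varepsilon^{1/\nu}$. ∎

The last lemma localizes the information gain, as in [9, 20], using a low-rank splitting as in [21].

**Lemma 6 (Queries in one cube).** *Let $k$ be a Matérn node and let $\varepsilon>0$. A cube of side $\varepsilon^{1/\nu_k}$ contains at most $C\varepsilon^{-2}\log T$ queries with $\sigma_{t-1,k}(z_{t,k})\ge\varepsilon/2$.*

*Proof.* Write $\nu=\nu_k$. We may assume that $\varepsilon$ is at most twice the prior standard deviation. Suppose $n$ such queries lie in a Euclidean ball of radius $\rho\le1$ about $z_0$. Their covariance matrix $\mathbf K$ is the Gram matrix of the functions $\omega\mapsto\mathrm e^{\mathrm i\omega\cdot(z-z_0)}$ in $L^2(S)$.

Approximate each function by its Taylor polynomial of degree $\lceil\nu\rceil$ on $\|\omega\|\le1/\rho$, and by zero elsewhere. The approximations lie in a subspace of bounded dimension. By (F1), their squared errors are at most
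$$\int\min\{1,\rho\|\omega\|\}^{2\lceil\nu\rceil+2}S(\omega)\,d\omega\le C\rho^{2\nu}.$$
Orthogonal projection thus splits $\mathbf K$ into two positive semidefinite matrices. One has bounded rank and trace $O(n)$, and the other has trace at most $Cn\rho^{2\nu}$.

Discarding the other observations, or adding noise, only raises posterior variances. Therefore
$$n\log\big(1+\varepsilon^2/(4\sigma^2)\big)\le\log\det(I+\sigma^{-2}\mathbf K)\le C\log T+Cn\rho^{2\nu}.$$
Taking $\rho$ to be a small constant times $\varepsilon^{1/\nu}$ gives $n\le C\varepsilon^{-2}\log T$. A bounded number of such balls covers the cube. ∎

### A.5 Main theorems

**Theorem 1 (Nominal regret).** *Assume (B1)–(B4) and let $\mathcal W$ be a single point. Use any of (Q1)–(Q3) in the acyclic case, and (Q1) in the contractive case. Then*
$$\mathrm{BCR}_T\lesssim\sqrt T+\gamma_T^{\rm int}.$$

*Proof.* For $M\ge1$, put
$$U_t=\mathbf 1_{\mathcal G}\max\Big\{Ms_t^2,\ \max_{k\in\mathcal B}|\lambda_{t,k}|s_{t,k}\Big\}.$$
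By Lemma 4, $\mathbb Er_t\le\Lambda(\mathbb EU_t+1/T)$ for some $1\le\Lambda\lesssim1$ that does not depend on $M$. Fix $M=25L\Lambda$. Since $r_t\ge0$,
$$\mathbb E[U_t\mathbf 1\{r_t>2\Lambda U_t\}]\le\frac{\mathbb Er_t}{2\Lambda}\le\frac{\mathbb EU_t}2+\frac1{2T}.$$
Rearranging gives
$$\mathbb EU_t\le2\,\mathbb E[U_t\mathbf 1\{r_t\le2\Lambda U_t\}]+1/T.$$
It thus suffices to sum $U_t$, on $\mathcal G$, over the rounds with $r_t\le2\Lambda U_t$.

By (1), the rounds with $U_t=Ms_t^2$ contribute $\lesssim1+\gamma_T^{\rm int}$ in expectation. Assign each remaining round to a node $k$ attaining the maximum, so that
$$Ms_t^2\le U_t=|\lambda_{t,k}|s_{t,k}\le Ls_{t,k}.\tag{7}$$
A squared exponential node contributes $\lesssim\sqrt{T\gamma_{T,k}}\lesssim\sqrt T$, by (1) and Cauchy–Schwarz.

For a Matérn node, the rounds with $s_{t,k}<T^{-1/2}$ contribute at most $L\sqrt T$. Divide the others into $O(\log T)$ classes of the form $\varepsilon\le s_{t,k}<2\varepsilon$, with $\varepsilon\ge T^{-1/2}$. Fix one class.

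In this class, $r_t\le4\Lambda\varepsilon|\lambda_{t,k}|$ and $\lambda_{t,k}\ne0$. If $k\in\mathcal I$, then $s_t\ge s_{t,k}$, so (7) gives $|\lambda_{t,k}|\ge M\varepsilon>6L\cdot4\Lambda\varepsilon$. Hence $x_t$ is $4\Lambda\varepsilon$-promising for node $k$. Also, Lemma 1(b), (3) and (7) give
$$|z_{t,k}-z_k^f(x_t)|\lesssim s_t\lesssim\sqrt\varepsilon\lesssim\varepsilon^{1/\nu_k}.$$
By Lemma 5, the queries of this class lie in a collection of cubes of side $\varepsilon^{1/\nu_k}$ whose expected number is $\lesssim1$. Each query has $\sigma_{t-1,k}(z_{t,k})\ge\varepsilon-1/T\ge\varepsilon/2$. By Lemma 6, the class therefore has $\lesssim\varepsilon^{-2}$ rounds in expectation.

Each such round contributes at most $2L\varepsilon$, so the class contributes $\lesssim1/\varepsilon\le\sqrt T$. Summing over classes and nodes completes the proof. ∎

**Theorem 2 (Robust regret).** *Assume (B1)–(B4). Use any of (Q1)–(Q3) in the acyclic case, and (Q1) or (Q2) in the contractive case. Then*
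$$\mathrm{BCR}_T\lesssim\sqrt{T\gamma_T^{\rm sum}}.$$

*Proof.* On $\mathcal G$, Lemma 1(b) and (3) place both $g_{f'_t}(x_t,w_t)$ and $g_{f''_t}(x_t,w_t)$ within $\lesssim\max_ks_{t,k}$ of $c^\top H_t$. By Lemma 3, $\mathbb Er_t\lesssim\mathbb E\max_ks_{t,k}$. Cauchy–Schwarz gives $\mathrm{BCR}_T\lesssim(T\sum_{t,k}\mathbb Es_{t,k}^2)^{1/2}$, and (1) applies. ∎

## Appendix B. Regret Lower Bounds

### B.1 Problem setup and notation

Fix $d\ge1$, $\nu>2$, and an isotropic Matérn-$\nu$ kernel $\kappa$ on $\mathbb R^d$. Put $\theta=d/(2\nu+d)$. In each round, an algorithm chooses a design and observes every black-box node once, at any input it likes, with $\mathcal N(0,\sigma^2)$ noise. For the networks below this includes (Q1)–(Q3). In this appendix, $c$ and $C$ are positive constants, and $\mathbf e_1$ is the first coordinate vector of $\mathbb R^d$.

Fix a large $j_0$. For each scale $i\ge j_0$, define
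$$\delta_i=1/i!,\qquad \mathcal U_i=\delta_i\mathbf e_1+\delta_{i-1}\{0,\dots,(i-1)!-1\}^d,\qquad N_i=|\mathcal U_i|=(i\delta_i)^{-d}.$$
Points of $\mathcal U_i$ are at least $i\delta_i$ apart. They are at least $\delta_i$ from all coarser grids, since those lie in $\delta_{i-1}\mathbb Z^d$.

Given a large $T$, let $j$ be the least scale with
$$Tj^6\delta_j^{2\nu}\le N_j.\tag{8}$$
Then (8) also holds at every scale $i\ge j$. We have $j\to\infty$ and $j\le\log T$. By minimality, $\delta_j$ equals $T^{-1/(2\nu+d)}$ up to powers of $\log T$.

In both constructions, $\mathcal X$ is the closure of a union of disjoint sets $\mathcal X_{i,u}$, with $i\ge j_0$ and $u\in\mathcal U_i$. It does not depend on $T$. We will find events $A_{i,u}$ and numbers $\eta_j>0$ with the following properties.

- **(H1)** Unless $A_{i,u}$ occurs, $G_f\le0$ on $\mathcal X_{i,u}$. At points added by the closure, $G_f\le0$ always.
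- **(H2)** For $i\ge j$ and $t\le T$, we have $\sum_u\mathbb P(A_{i,u},\,x_t\in\mathcal X_{i,u})\le Ci^{-6}$.
- **(H3)** With probability at least $cj^{-4}$, we have $V_f\ge\eta_j$ and no $A_{i,u}$ with $i<j$ occurs.

Together they give $\mathbb P(r_t\ge\eta_j)\ge cj^{-4}-Cj^{-5}$. Hence, for large $T$,
$$\mathrm{BCR}_T\ge cj^{-4}T\eta_j.\tag{9}$$

### B.2 Supporting lemma

Property (H2) comes from a standard change of measure, as in [15].

**Lemma 7 (Hidden perturbations).** *Fix $i\ge j$. Let $f$ be any random vector of $m$ node functions, and let $\zeta_u\in\mathbb R^m$, $u\in\mathcal U_i$, be jointly distributed with it. Let $\psi_u$ be deterministic functions. Suppose that*
$$\mathbb E\max_u\|\zeta_u\|^2\le Ci^2,\qquad\sup_z\sum_u\psi_u(z)^2\le C\delta_i^{2\nu}.$$
*Let $P_u$ be the law of the run with node functions $f+\zeta_u\psi_u$. Then, for $t\le T$,*
$$N_i^{-1}\sum_uP_u(x_t\in\mathcal X_{i,u})\le C'i^{-2}.$$

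*Proof.* Let $P$ be the law of the run with node functions $f$. Condition on $(f,\zeta_u)$, and use the chain rule and joint convexity of relative entropy. This gives
$$\mathrm{KL}(P\|P_u)\le\frac1{2\sigma^2}\mathbb E\sum_{t,k}\zeta_{u,k}^2\psi_u(z_{t,k})^2,$$
where the queries are those of the unperturbed run. By (8), the sum over $u$ is at most $CmTi^2\delta_i^{2\nu}\le Cmi^{-4}N_i$. Also $\sum_uP(x_t\in\mathcal X_{i,u})\le1$. Pinsker's and Jensen's inequalities now bound the required average by $N_i^{-1}+Ci^{-2}$. ∎

### B.3 The robust problem

**Theorem 3.** *There is a three-node acyclic network, with one Matérn node on $\mathbb R^d$ and two quadratic white-box nodes, together with a compact $\mathcal X$ and a finite $\mathcal W$, such that for all large $T$ every algorithm has*
$$\mathrm{BCR}_T\ge T^{(1+\theta)/2}/(\log T)^C .$$

*Proof.* *Finite differences.* Let $n=\lceil2\nu\rceil+d$ and $\alpha_l=(-1)^l2^{-n}\binom nl$ for $0\le l\le n$. Then $\sum_l|\alpha_l|=1$ and $\sum_l\alpha_l=0$. Write
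$$\sum_{l=0}^n\alpha_lf(u+l\delta_i\mathbf e_1)=v_iY_{i,u},$$
where $Y_{i,u}$ is standard normal and $v_i>0$. By (F1) and rescaling,
$$v_i^2=\int\sin^{2n}(\delta_i\omega_1/2)S(\omega)\,d\omega\asymp\delta_i^{2\nu}.$$

For an integer $b>2\nu$, a $b$-th difference of $\kappa$ at $z$, with step $\delta\mathbf e_1$, is bounded in absolute value by
$$C\delta^{2\nu}(1+\|z\|/\delta)^{2\nu-b}.\tag{10}$$
For $\|z\|\le2b\delta$, this follows from $\int|\sin(\delta\omega_1/2)|^bS(\omega)\,d\omega\le C\delta^{2\nu}$. For larger $z$, it follows from $|\partial_1^b\kappa(z)|\le C\|z\|^{2\nu-b}$. To verify this derivative bound near zero, recall that $\kappa(z)=a_1(\|z\|^2)+\|z\|^{2\nu}a_2(\|z\|^2)$ with $a_1,a_2$ entire. For integer $\nu$, the second term has an extra factor $\log\|z\|$. At infinity, all derivatives of $\kappa$ decay exponentially.

Let $\psi_{i,u}(z)=\operatorname{Cov}(f(z),Y_{i,u})$. Taking $b=n$ in (10) gives $|\psi_{i,u}(z)|\le C\delta_i^\nu(1+\|z-u\|/\delta_i)^{-d}$. Taking $b=2n$ bounds the correlations. For $j_0$ large, we obtain
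$$\sup_z\sum_u\psi_{i,u}(z)^2\le C\delta_i^{2\nu},\qquad|\operatorname{Cov}(Y_{i,u},Y_{i,u'})|\le i^{-2}\quad(u\ne u').\tag{11}$$

Define $\tau_i$ by $N_i\bar\Phi(\tau_i)=i^{-4}$. Since $\log N_i=O(i\log i)$, we have $1\le\tau_i\le i$ for $j_0$ large. It follows that $\bar\Phi(\tau_i\pm1/i)\asymp\bar\Phi(\tau_i)$. Choose $B$ so that $\sup_{[0,2]^d}|f|\le B-1$ with probability at least $0.9$.

*The network.* A design is $x=(u,\delta,o,y)$, and
$$\mathcal X_{i,u}=\{(u,\delta_i,v_i\tau_i)\}\times[-B,B]^{n+1}.$$
Let $\mathcal W$ be the set of coordinate vectors of $\mathbb R^{n+1}$, indexed by $l=0,\dots,n$. The objective is $h_3$, where
$$h_1=u_1+\delta\sum_llw_l,\qquad h_2=f(h_1,u_2,\dots,u_d),$$
$$h_3=\sum_l(-1)^lw_l(h_2-y_l)+\sum_l\alpha_ly_l-o .$$

*Proof of (H1).* Averaging the scenarios with weights $|\alpha_l|$ cancels $y$. Thus
$$G_f(x)\le v_i(Y_{i,u}-\tau_i)\quad\text{on }\mathcal X_{i,u}.$$
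Equality holds at $y_l=f(u+l\delta_i\mathbf e_1)$, which is feasible if $\sup_{[0,2]^d}|f|\le B$. Points added by the closure have $\delta=o=0$, so the same average is zero there. This proves (H1) with $A_{i,u}=\{Y_{i,u}>\tau_i\}$.

*Proof of (H2).* The process $f-Y_{i,u}\psi_{i,u}$ is independent of $Y_{i,u}$. The law of $f$ given $A_{i,u}$ is therefore that of
$$f+(Y'-Y_{i,u})\psi_{i,u},\tag{12}$$
where $Y'$ is an independent standard normal conditioned to exceed $\tau_i$. Moreover, $\mathbb E\max_u(Y'-Y_{i,u})^2\le C(\tau_i^2+\log N_i)\le Ci^2$. Lemma 7 applies by (11). Since $\mathbb P(A_{i,u})=i^{-4}/N_i$, it gives (H2).

*Proof of (H3).* Let $A_u^+=\{Y_{j,u}>\tau_j+1/j\}$. Let $E$ be the event that $\sup_{[0,2]^d}|f|\le B$ and that no $A_{i,u'}$ with $i<j$ occurs.

Use the coupling (12) at scale $j$ with threshold $\tau_j+1/j$. With probability at least $0.9$, we have $|Y'-Y_{j,u}|\le3j$. The shift then has supremum norm at most $Cj\delta_j^\nu\le1$. It changes each $Y_{i,u'}$ with $i<j$ by at most $Cj^{1-\nu}$. This is at most $1/j$ for large $j$, because $\nu>2$.

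The unshifted process satisfies $\sup_{[0,2]^d}|f|\le B-1$ and $Y_{i,u'}\le\tau_i-1/i$ for all $i,u'$ with probability at least
$$0.9-C\sum_{i\ge j_0}i^{-4}\ge0.8 .$$
Hence $\mathbb P(E\mid A_u^+)\ge1/2$.

For $u\ne u'$, the correlation bound in (11) gives
$$\mathbb P(A_u^+\cap A_{u'}^+)\le\mathbb P(Y_{j,u}+Y_{j,u'}>2\tau_j)\le\exp\Big(-\frac{\tau_j^2}{1+j^{-2}}\Big)\le Cj^2\bar\Phi(\tau_j)^2 .$$
By Bonferroni's inequality, $\mathbb P(E\cap\bigcup_uA_u^+)\ge cj^{-4}-Cj^{-6}$. This proves (H3) with $\eta_j=v_j/j$.

Finally, (9) gives $\mathrm{BCR}_T\ge cj^{-5}T\delta_j^\nu$, and $1-\nu/(2\nu+d)=(1+\theta)/2$. ∎

### B.4 The nominal problem

**Theorem 4.** *For each $m\ge3$, there is a nominal acyclic problem, with $m$ Matérn nodes on $\mathbb R^d$, one quadratic white-box node, and a compact $\mathcal X$, such that for all large $T$ every algorithm has*
$$\mathrm{BCR}_T\ge T^{\theta(1-2/m)}/(\log T)^C .$$

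*Proof.* *Decomposition of the prior.* Fix a smooth $\varphi$ with $\varphi(0)=1$, supported in the open ball of radius $1/2$. For fixed $i$, the functions $\varphi((\cdot-u)/\delta_i)$ have disjoint supports. For each integer $b\ge0$, their combination with coefficient vector $\beta$ thus has squared Sobolev norm of order $b$ at most $C\delta_i^{d-2b}\|\beta\|^2$. Hölder's inequality in the frequency domain extends this to $b=\nu+d/2$.

Put $a_i=c_0\delta_i^\nu$ and $\psi_{i,u}=a_i\varphi((\cdot-u)/\delta_i)$. By (F1), for small $c_0$ the RKHS Gram matrix $\Gamma$ of these functions satisfies $\Gamma\preceq I$. At any one scale $i$, we can therefore write $f=(f_1,\dots,f_m)$ as
$$f=f^0+\sum_{u\in\mathcal U_i}\xi_u\psi_{i,u},\tag{13}$$
where the $\xi_u\sim\mathcal N(0,I_m)$ are independent of each other and of $f^0$. To construct them, take for each node the Gaussian linear functionals of $f_k$ associated with the $\psi_{i,u}$, and add an independent $\mathcal N(0,I-\Gamma)$ vector. The remainder $f^0$ is uncorrelated with the result.

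*The network.* Put $b_i=(i^4N_i)^{-1/m}$, which is at most $1/4$ for $j_0$ large. Put $B=1+10\,\mathbb E\sup_{[0,1]^d}\|f\|$. A design is $x=(u,o,y)$, with
$$\mathcal X_{i,u}=\{(u,a_i^2b_i^2)\}\times\big(a_i\mathbb Z^m\cap[-B,B]^m\big),\qquad g_f(x)=o-\|f(u)-y\|^2 .$$
Let $A_{i,u}$ be the event that $f(u)$ is within $a_ib_i$ of $a_i\mathbb Z^m$. Points added by the closure have $o=0$, so (H1) holds.

*Proof of (H2).* Condition on $f^0$ in (13). The event $A_{i,u}$ says that $\xi_u$ is within $b_i$ of a translate of $\mathbb Z^m$. Summing the Gaussian density over these balls shows that, uniformly in $f^0$, its probability is $\asymp b_i^m=i^{-4}/N_i$. The same sum shows that $\mathbb E[\exp(\|\xi_u\|^2/4)\mid A_{i,u},f^0]\le C$.

Let $\xi'_u$ be an independent draw from this conditional law, and put $\zeta_u=\xi'_u-\xi_u$. Then $f+\zeta_u\psi_{i,u}$ has the law of $f$ given $A_{i,u}$ and $f^0$. Also $\mathbb E[\max_u\|\zeta_u\|^2\mid f^0]\le C\log N_i\le Ci^2$. Applying Lemma 7 conditionally and averaging over $f^0$ gives (H2).

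*Proof of (H3).* Use (13) at scale $j$. The functions $\psi_{j,u}$ vanish on all coarser grids, so $f^0$ determines every $A_{i,u}$ with $i<j$. These events have total probability at most $C\sum_{i\ge j_0}i^{-4}\le0.1$. By Jensen's and Markov's inequalities, $\sup_{[0,1]^d}\|f^0\|\le B-1$ with probability at least $0.9$.

Condition on an $f^0$ that satisfies this bound and avoids the coarser events. The point of $a_j\mathbb Z^m$ nearest $f^0(u)$ lies in $[-B,B]^m$. Independently for each $u\in\mathcal U_j$, the value $f(u)$ is within $a_jb_j/2$ of that point with probability at least $cb_j^m$. This happens for some $u$ with probability at least $cj^{-4}$. Thus (H3) holds with $\eta_j=a_j^2b_j^2/2$.

Finally, (9) gives $\mathrm{BCR}_T\ge T\delta_j^{2\nu+2d/m}/(\log T)^C$, which is the stated bound. ∎

Taking $d$ and $m$ large shows that Theorem 1 cannot hold for all networks with $(\gamma_T^{\rm int})^{1-\epsilon}$ in place of $\gamma_T^{\rm int}$, for any $\epsilon>0$ and any algorithm.
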